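\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz,enumitem}
\usepackage[british]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Beyond T-Metacells: Near-Optimal ETH Lower Bounds for Kouchoku Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Tang's T-metacell reductions (arXiv:2202.02046) start from a loop puzzle whose running time is only exponential in the number of rows. We show that one of their targets, Kouchoku, is much harder. Assuming the Exponential Time Hypothesis (ETH), and allowing any number of letters as Tang does, Kouchoku takes time $2^{\Theta(n^2)}$ on $n\times n^{1+\varepsilon}$ boards for every fixed $\varepsilon>0$. On $n\times n$ boards it can be solved in time $2^{O(n^2)}$ but not in time $2^{o(n^2/\log n)}$. Our construction also shows that $\Theta(N\log N)$ is the worst-case grid area needed to draw an $N$-vertex graph of bounded degree with right-angle crossings and unrestricted bends.
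\end{abstract}

\section{Introduction}

In a loop puzzle, the solver looks for a closed curve obeying some clues on a grid. In most genres the curve moves between neighbouring cells. In Kouchoku it may join distant grid points by straight segments, which are allowed to cross if they are perpendicular.

Tang \cite{tang} proved Kouchoku and many other genres NP-complete by replacing each cell of a Barred Simple Loop puzzle with a gadget called a T-metacell. (Barred Simple Loop asks for a Hamiltonian cycle in a rectangular grid with some edges deleted.) The MIT Hardness Group \cite{mit} strengthened the method and deduced that Kouchoku is ASP-complete, and further genres have been treated since, for example in \cite{kr}. We know of no stronger hardness result for Kouchoku.

The closing remarks of \cite{tang} propose reductions of constant dilation as a way to compare the exact running times of genres, and the reduction given there for Kouchoku has constant dilation. However, Barred Simple Loop with $n$ rows and $w$ columns has pathwidth at most $n$, so it can be solved in time $2^{O(n)}w^{O(1)}$ \cite{bckn}. The best lower bound that such a reduction can transfer is therefore $2^{\Omega(n)}$. We determine how far this can be improved for Kouchoku. We use ETH through its consequence that 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm \cite{ipz}. Logarithms are binary.

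\begin{theorem}\label{main}
Consider Kouchoku satisfiability with no bound on the number of letters.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Under ETH, it has no $2^{o(n^2)}$-time algorithm on boards with $n$ rows and $n\lceil\log n\rceil$ columns.
\item Under ETH, it has no $2^{o(n^2/\log n)}$-time algorithm on $n\times n$ boards.
\item On boards with $n$ rows and $w\ge n$ columns, it has a deterministic algorithm running in time $2^{O(n^2)}w^{O(n)}$.
\end{enumerate}
\end{theorem}

Empty columns do not affect a puzzle, so (a) and (c) match on $n\times n^{1+\varepsilon}$ boards. Part (b) shows that Tang's reduction cannot be reversed with anything like constant dilation: under ETH, no polynomial-time reduction turns $n\times n$ Kouchoku into Barred Simple Loop with $o(n^2/\log n)$ rows.

Whereas T-metacells are placed side by side, we place $\Theta(n^2)$ gadgets on top of one another, each in its own coset of a slightly tilted square lattice. Tilted perpendicular directions were used by F\"orster and Kaufmann \cite{fk} to draw complete graphs with right-angle crossings in quadratic area. What we add is a way to wire the cosets together in an arbitrary pattern at a logarithmic cost in area, and a single fence which confines all the gadgets at once. From \cite{tang} we borrow two devices: a letter used twice makes a wall, and having equally many dots and letters forces them to alternate. The way our gadgets merge cycles is in the spirit of tree-residue vertex-breaking \cite{dr,mit}.

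\section{Framework}

\subsection{Revisiting Kouchoku}

\textbf{Rules:} The board is $\{0,\dots,w-1\}\times\{0,\dots,n-1\}$, where $n,w\ge2$. At least three of its points are \emph{clues}, and each clue is either a \emph{dot} or a \emph{circle} bearing a letter. A solution is a closed polygonal loop whose vertices are all the clues, each used once, such that:
\begin{enumerate}[label=(K\arabic*),itemsep=0pt,leftmargin=*]
\item no segment contains a clue other than its ends, and two segments which meet anywhere except at a common end are perpendicular;
\item no segment joins circles with different letters; and
\item the circles of each letter are consecutive along the loop.
\end{enumerate}
The loop need not turn at a clue. As in \cite{tang}, the number of letters may grow with the board.

\subsection{Introducing Layers}

Let $L=2^\ell\ge16$, and take the perpendicular vectors
\[u=(3L,1),\qquad v=(-1,3L).\]
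An \emph{address} is a pair $g=(x,y)\in\{0,\dots,L-1\}^2$. For integers $i,j$, write
\[[i,j;g]=iu+jv+g=(3Li-j+x,\ i+3Lj+y).\]
\emph{Tile} $(i,j)$ is the open square $\{\alpha u+\beta v:|\alpha-i|,|\beta-j|<1/2\}$. It contains $[i,j;g]$, since $|g|<\sqrt2L<|u|/2$. In particular, different triples $(i,j,g)$ give different points.

The points with address $g$ form \emph{layer} $g$, a square grid with one point in each tile. We call the directions $u$ and $v$ right and up. Both vectors are primitive, so a line through a point of layer $g$ parallel to $u$ or $v$ contains no lattice point outside that layer. Thus gadgets drawn along the grid lines of different layers only meet at right angles.

To move between layers we need other slopes. Call the pair of tiles $(i,j),(i+1,j)$ a \emph{$u$-link}; a \emph{step} over it is a segment from $[i,j;x,y]$ to $[i+1,j;x',y]$. Similarly, $(i,j),(i,j+1)$ is a \emph{$v$-link}, and a step over it runs from $[i,j;x,y]$ to $[i,j+1;x,y']$. A step is \emph{plain} if its ends have the same address. A \emph{cap} is a unit segment from $[i,j;2x,y]$ to $[i,j;2x+1,y]$. A set of steps and caps is \emph{orderly} if:
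\begin{enumerate}[label=(O\arabic*),itemsep=0pt,leftmargin=*]
\item any two steps $x_1\to x_1'$ and $x_2\to x_2'$ with the same $y$ over the same $u$-link satisfy $(x_1-x_2)(x_1'-x_2')\ge0$, and likewise for $v$-links with $x$ and $y$ exchanged;
\item if a $u$-link and a $v$-link share a tile and both carry steps, then all of their steps are plain; and
\item a tile containing a cap belongs to no $v$-link that carries a step.
\end{enumerate}

\begin{lemma}\label{orderly}
No member of an orderly set has a lattice point in its interior. Two members which meet anywhere except at a common end are perpendicular.
\end{lemma}

\begin{proof}
A step over a $u$-link joins consecutive rows of $\mathbb Z^2$, and a step over a $v$-link joins consecutive columns. This gives the first claim. A cap lies within one tile and along a row of $\mathbb Z^2$, so by (O3) it meets other members only at common ends.

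Now suppose that two steps have a common interior point. Each lies in the interior of the domino formed by its link, so the links share a tile. If one is a $u$-link and the other a $v$-link, then the steps are plain by (O2), hence perpendicular.

Otherwise, by symmetry, both are $u$-links, and the steps run between the same two rows of $\mathbb Z^2$. If the links are equal, the steps have the same $y$, and (O1) prevents them from crossing. If the links are consecutive, then each end of the step over the left link is strictly to the left of the corresponding end of the other step, since moving one tile adds $3L$ to the first coordinate. Again they cannot cross.
\end{proof}

\subsection{Sorting the Layers}

A \emph{row riffle} is a permutation of the addresses which preserves $y$, and for which the addresses can be divided into two classes so that it is increasing in $x$ on the addresses of any one class with any one value of $y$. A \emph{column riffle} is defined with $x$ and $y$ exchanged.

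Every permutation $\pi$ of the addresses is a product of $3\ell$ riffles, by a standard argument from switching networks \cite{benes}. Form a bipartite multigraph with an edge from the row of $g$ to the row of $\pi(g)$ for each address $g$. It is $L$-regular, so by K\H{o}nig's theorem its edges can be properly coloured with $0,\dots,L-1$. Move each $g$ within its row to the column given by its colour, then within that column to its target row, and then within that row to $\pi(g)$. Each of these three phases is a permutation. Each can be carried out by radix sort, in $\ell$ passes which stably partition every row (or every column) by one bit of the destination. Every such pass is a riffle.

\begin{lemma}\label{sorter}
Let $r,c$ be positive integers with $rc\ge3\ell$, and let $\pi$ be a permutation of the addresses. In time polynomial in $L,r,c$ we can construct an orderly set of steps forming vertex-disjoint paths from $[0,0;g]$ to $[5c-2,5r-2;\pi(g)]$, one for each $g$. They use only tiles in $[0,5c-2]\times[0,5r-2]$, and every step touching the first or last tile is plain.
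\end{lemma}

\begin{proof}
First consider one riffle. We send one class through the tiles along $(0,0)\to(3,0)\to(3,3)$, and the other along $(0,0)\to(0,3)\to(3,3)$, one link at a time. Each path uses three consecutive $u$-links and three consecutive $v$-links. For a row riffle it changes to its new address on the middle $u$-link, and for a column riffle on the middle $v$-link. All other steps are plain. Then (O1) holds by the definition of a riffle, and (O2) holds because the middle links avoid the corners. The paths have distinct addresses in every tile.

Write $\pi$ as a product of $rc$ riffles, padding with identities. Place their squares with lower left corners $(5p,5q)$, for $0\le p<c$ and $0\le q<r$, in order row by row. Join consecutive squares by plain steps along
\[(5p+3,5q+3)\to(5p+4,5q+3)\to(5p+4,5q)\to(5p+5,5q)\]
within a row, and along
\[(5c-2,5q+3)\to(5c-2,5q+4)\to(0,5q+4)\to(0,5q+5)\]
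between rows. These tracks share no tile with each other and meet the squares only at their own first and last tiles, which are corners. So the paths remain vertex-disjoint and the set remains orderly.
\end{proof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.35]
\foreach \p in {0,5,10} \foreach \q in {0,5}{
 \draw (\p,\q) rectangle (\p+3,\q+3);
 \draw[red,line width=2pt] (\p+1,\q)--(\p+2,\q) (\p+1,\q+3)--(\p+2,\q+3);
}
\foreach \p in {0,5} \foreach \q in {0,5}
 \draw[cyan,thick] (\p+3,\q+3)--(\p+4,\q+3)--(\p+4,\q)--(\p+5,\q);
\draw[cyan,thick] (13,3)--(13,4)--(0,4)--(0,5);
\draw[->] (-1.5,0)--(0,0); \draw[->] (13,8)--(14.5,8);
\end{tikzpicture}
\caption{Six row riffles, in tile coordinates. Each line stands for up to $L^2$ paths, which change layer only on the thick red links.}
\end{figure}

\subsection{Creating Wires}

Our gadgets will lie in tiles with $i\le12$, and their wiring will lie further right. Let
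\[J=\{j_0,\dots,j_9\}=\{-14,-12,-8,-4,0,4,6,8,12,16\}.\]
A \emph{terminal} is a point $[12,j;x,y]$ with $j\in J$ and $x$ divisible by $16$. The following lemma summarises what the framework provides.

\begin{lemma}\label{wires}
Let $rc\ge3\ell$. Given any collection of disjoint pairs of terminals, we can join the pairs in polynomial time by vertex-disjoint paths, called \emph{wires}, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item every vertex of a wire, other than its ends, lies in a tile with $13\le i\le5c+15$ and $-14\le j\le5r+15$; and
\item the wires form an orderly set of steps and caps, which stays orderly if we add any plain steps between tiles with $i\le12$.
\end{enumerate}
\end{lemma}

\begin{proof}
From each given terminal $[12,j_t;x,y]$, take three steps right, changing the address to $(x+t,y)$ on the middle one. All the paths now have different addresses. Continue by plain steps up to tile $(15,17)$ and right to tile $(16,17)$.

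Choose a permutation which sends the two addresses of each pair to addresses of the form $(2x,y)$ and $(2x+1,y)$. Apply Lemma~\ref{sorter}, translated to start in tile $(16,17)$, and discard the unused paths. Finally, take one plain step right and close each pair with a cap.

Outside the sorter, the only steps that may not be plain run from $i=13$ to $i=14$. They preserve order, and no $v$-link with either of these values of $i$ is used. No used $v$-link contains the tile of the caps. This gives (O1)--(O3).
\end{proof}

\section{Gadget Gallery}

Each gadget occupies a layer $g=(x,y)$ of its own, with $x$ divisible by $16$. Within a gadget we abbreviate $[i,j;g]$ to $(i,j)$. A gadget has \emph{ports}, at which it will be connected to other gadgets. Figure~\ref{gadgets} shows the three types.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.14]
\draw[red] (-4,-4) rectangle (4,4);
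\draw[cyan,thick] (4,0)--(12,0) (4,4)--(12,4) (4,-4)--(12,-4)
 (0,4)--(0,8)--(12,8) (0,-4)--(0,-8)--(12,-8)
 (-4,4)--(-4,12)--(12,12) (-4,-4)--(-4,-12)--(12,-12)
 (-4,0)--(-8,0)--(-8,16)--(12,16);
\foreach \x/\y in {4/0,0/4,-4/0,0/-4} \fill (\x,\y) circle (0.4);
\foreach \x/\y in {4/4,-4/4,-4/-4,4/-4,0/8,0/-8,-4/12,-4/-12,-8/0,-8/16}
 \draw[fill=white] (\x,\y) circle (0.45);
\foreach \y in {-12,-8,-4,0,4,8,12,16} \draw[fill=white] (12,\y) circle (0.45);
\begin{scope}[shift={(20,0)}]
\draw[red] (0,0) rectangle (4,4);
\draw[cyan,thick] (4,0)--(12,0) (4,4)--(12,4) (0,4)--(0,8)--(12,8) (0,0)--(0,-8)--(12,-8);
\foreach \x/\y in {4/0,0/4} \fill (\x,\y) circle (0.4);
\foreach \x/\y in {0/0,4/4,0/8,0/-8,12/0,12/4,12/8,12/-8} \draw[fill=white] (\x,\y) circle (0.45);
\end{scope}
\begin{scope}[shift={(50,0)}]
\draw[cyan,thick] (12,6)--(-10,6)--(-10,2)--(10,2)--(10,-2)--(-10,-2)--(-10,-6)--(10,-6)--(10,-10)--(6,-10)--(6,10)--(2,10)--(2,-10)--(-2,-10)--(-2,10)--(-6,10)--(-6,-14)--(12,-14);
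\foreach \x/\y in {12/6,-10/6,-10/2,10/2,10/-2,-10/-2,-10/-6,10/-6,10/-10,6/-10,6/10,2/10,2/-10,-2/-10,-2/10,-6/10,-6/-14,12/-14} \fill (\x,\y) circle (0.4);
\end{scope}
\end{tikzpicture}
\caption{A variable, a switch and the fence (with its circles omitted), each in the coordinates of its layer. Rings are red. On the board, all the gadgets are superimposed.}
\label{gadgets}
\end{figure}

\subsection{Variable}

The ports $p_0,\dots,p_7$ form a cycle, called the \emph{ring}. Each port has a \emph{lead}, which is a polygonal path from it to a terminal:
\[
\begin{array}{ll}
p_0=(4,0)\to(12,0)&p_4=(-4,0)\to(-8,0)\to(-8,16)\to(12,16)\\
p_1=(4,4)\to(12,4)&p_5=(-4,-4)\to(-4,-12)\to(12,-12)\\
p_2=(0,4)\to(0,8)\to(12,8)&p_6=(0,-4)\to(0,-8)\to(12,-8)\\
p_3=(-4,4)\to(-4,12)\to(12,12)&p_7=(4,-4)\to(12,-4).
\end{array}
\]
The ports of even index are dots. All other listed points are circles, whose letters are chosen below, and the gadget has no further clues. A \emph{state} of a ring is one of its two perfect matchings. We call $\{p_0p_1,p_2p_3,p_4p_5,p_6p_7\}$ \emph{true} and $\{p_1p_2,p_3p_4,p_5p_6,p_7p_0\}$ \emph{false}.

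\subsection{Switch}

The ring has four ports $s_0,\dots,s_3$. The first three have the same positions and leads as $p_0,p_1,p_2$, and the last is
\[s_3=(0,0)\to(0,-8)\to(12,-8).\]
Again the ports of even index are dots and the other listed points are circles. We call $\{s_0s_1,s_2s_3\}$ \emph{off} and $\{s_1s_2,s_3s_0\}$ \emph{on}.

\subsection{Fence}

There is just one fence, in layer $(0,0)$. It is the polygonal path with vertices
\begin{gather*}
(12,6),(-10,6),(-10,2),(10,2),(10,-2),(-10,-2),\\
(-10,-6),(10,-6),(10,-10),(6,-10),(6,10),(2,10),\\
(2,-10),(-2,-10),(-2,10),(-6,10),(-6,-14),(12,-14).
\end{gather*}
These $18$ points are dots. The first and last are its ports; they are already terminals and need no leads. Each of the $17$ sides gets a new letter, on two circles placed one grid unit of the layer from either end.

We call the segment between such a pair of circles a \emph{wall}. Along each of the eight lines $i=\pm2,\pm6$ and $j=\pm2,\pm6$ of the layer, a wall covers the range $[-9,9]$ of the other coordinate. The fence meets itself only at the $16$ points $\{\pm2,\pm6\}^2$. These are right-angle crossings and are not clues.

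\subsection{Reduction for Kouchoku}

Take a 3-SAT formula with $m\ge2$ clauses. Following \cite{tovey}, replace the $d$ occurrences of each variable by new variables $z_1,\dots,z_d$, and add the clauses $z_t\vee\neg z_{t+1}$, with indices modulo $d$. Each variable now occurs three times, with both signs. After negating some variables, we may assume that each occurs twice positively and once negatively. Call this equisatisfiable formula $\varphi$. We create gadgets and pair up their ports as follows.
\begin{enumerate}[itemsep=1pt]
\item Take the fence and one variable gadget for each variable of $\varphi$. Pair one fence port with $p_0$ of the first variable, $p_5$ of each variable with $p_0$ of the next, and $p_5$ of the last with the other fence port.
\item In each variable gadget, pair $p_1$ with $p_2$, $p_3$ with $p_4$, and $p_6$ with $p_7$. These three connections are the \emph{petals} of the two positive occurrences and the negative occurrence, respectively.
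\item For each two consecutive occurrences in a clause, add a switch. Cut a connection of the first petal and attach the loose ends to $s_0$ and $s_1$. Do the same with the second petal and $s_2,s_3$. Both halves of a cut connection still belong to their petal.
\end{enumerate}

There are $O(m)$ gadgets and $L^2/16$ layers available for them, so we can take $L=\Theta(\sqrt m)$. Lemma~\ref{wires} joins the terminals of paired ports. A wire together with its leads is a \emph{cable}. Give each cable a new letter, and put a circle with that letter on all of its vertices, except for ports which are dots. This completes the puzzle.

The \emph{tip} at a ring port is the first circle of the cable starting there. It is the port itself if that is a circle, and the next listed point of the lead otherwise.

\begin{lemma}\label{complete}
If $\varphi$ is satisfiable, then the puzzle has a solution.
\end{lemma}

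\begin{proof}
Draw the fence and the cables. Set the variable rings according to a satisfying assignment, and turn every switch off. This gives a main cycle through the fence and the petals of all true literals, and a separate cycle for the petal of each false literal.

Every clause has a petal on the main cycle. So, as long as some petal is separate, there are two consecutive petals of a clause of which exactly one is on the main cycle. The switch between them is still off, since we only turn a switch on to leave both its petals on the main cycle. Its two edges lie on different cycles, and turning it on merges them. Repeating this gives a single loop through all the clues.

The circles of each letter form a path with a dot next to each end, so (K2) and (K3) hold. For (K1), cut the segments of the gadgets into plain steps. By Lemma~\ref{wires}(b), the loop becomes an orderly set. The gadgets are in different layers and the wires are vertex-disjoint, so by Lemmas~\ref{orderly} and~\ref{wires}(a) the only lattice points visited twice are the $16$ crossings of the fence. All other self-intersections are at right angles by Lemma~\ref{orderly}.
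\end{proof}

\begin{lemma}\label{rigid}
In any solution, each ring dot is joined to the tip of its own cable, and the other segments at the dots of a ring form a state of that ring.
\end{lemma}

\begin{proof}
Suppose that the rings have $R$ ports in total. Then there are $R/2+18$ dots and $(R+2)/2+17$ letters, and these numbers are equal. By (K2) and (K3), each letter forms one run along the loop, which is followed by a dot. This accounts for every dot, so no two dots are joined. Also, every wall is part of the loop by (K3).

A ring dot lies in a tile $(i,j)\in\{(\pm4,0),(0,\pm4)\}$, and so in the interior of the square
\[Q=\{\alpha u+\beta v:|\alpha-i|\le2,\ |\beta-j|\le2\}.\]
The boundary of $Q$ is covered by walls. Moreover $Q$ contains no circle, because among the tiles in $[-6,6]^2$ only $(0,0)$ and $(\pm4,\pm4)$ contain circles. A segment from the dot must end at a circle, so it crosses a wall, and by (K1) it is parallel to $u$ or $v$. It therefore ends in the dot's own layer, at the first clue in one of the four directions.

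Three of these directions lead to the dot's two ring neighbours and to its own tip. In a variable gadget, the fourth leads to the opposite dot, which is forbidden. In a switch, the fourth is down from $s_0$ or left from $s_2$. That ray stays in the tiles with $i\le12$, where the layer has no clues except those of the switch, and it meets none of them.

Hence the $2k$ segments at the $k$ dots of a ring all end at the $2k$ tips of that ring. A tip can receive at most one of them, since it also needs a neighbour with its own letter. So each tip receives exactly one. A tip which is not on the ring can only be reached from its own dot. The remaining $k$ segments thus form a perfect matching of the ring.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a) and (b)]
Suppose the puzzle has a solution, and read an assignment from the states in Lemma~\ref{rigid}. Exactly two segments leave the circles of any letter. For a cable between two ring ports, these are the segments at its tips given by that lemma.

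If some clause were false, consider all clues on the cables of its petals, including their ports. This set contains every port of the clause's switches, and in the variable rings the two ends of each of these petals are matched with each other. So no segment of the loop leaves the set. This is impossible, since the loop also visits the fence. Together with Lemma~\ref{complete}, this shows that the puzzle is solvable exactly when $\varphi$ is satisfiable.

By Lemma~\ref{wires}(a), after a translation the puzzle fits in $O(Lr+c)$ rows and $O(Lc+r)$ columns. With $r=1$ and $c=3\ell$, it fits on an $n\times n\lceil\log n\rceil$ board with $n=\Theta(\sqrt m)$. With $r=c=\lceil\sqrt{3\ell}\,\rceil$, it fits on an $n\times n$ board with $n=\Theta(\sqrt{m\log m})$. The construction takes polynomial time, so an algorithm as in (a) or (b) would solve 3-SAT in time $2^{o(m)}$.
\end{proof}

\section{Limitations of any reduction}

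We now prove Theorem~\ref{main}(c). On a wide board, a vertical line may cut far more than $n^2$ segments of a solution, so we cannot simply work column by column. Instead we let the rows advance at different speeds.

\subsection{Sweeps}

Call a segment \emph{legal} if it joins two clues, contains no third clue, and obeys (K2). Distinct legal segments share at most one point. Two of them are \emph{compatible} if they obey (K1). At most two segments of a solution contain any given point: this is clear at a clue, and elsewhere they are pairwise perpendicular.

Let $\tau$ be twice the number of letters, or $0$ if there are no dots. A loop of legal segments through all the clues obeys (K3) exactly when it has $\tau$ segments joining a dot to a circle. Indeed, if there is a dot, then each letter has at least one run and each run contributes two such segments. If there is no dot, the loop has only one letter.

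A \emph{station} is a point $(x,y)$ on a row of the board, where $x\in[0,w-1]$ is a fraction with denominator less than $n$. Each row has at most $n^2w$ stations. The stations \emph{of} a legal segment are its two ends if it is horizontal, and otherwise all the points where it meets rows. A \emph{sweep} is an ordering of all stations which runs from left to right within each row. At a given moment of a sweep, a segment is \emph{open} if some but not all of its stations have been swept. Its \emph{lifetime} is the interval of the sweep from its first station to its last, inclusive.

\begin{lemma}\label{life}
In every sweep, two legal segments which meet have intersecting lifetimes.
\end{lemma}

\begin{proof}
If they meet on a row, then either they share a station, or one is horizontal and has a station of the other between its ends. If they cross between two consecutive rows, then one has the earlier station on the lower row and the other has the earlier station on the upper row. In no case can one lifetime entirely precede the other.
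\end{proof}

\subsection{Thin sets}

A segment with direction $(\xi,\eta)$ is \emph{steep} if $|\xi|<|\eta|$ or $\xi=\eta$, and \emph{flat} otherwise. Of two perpendicular segments, exactly one is steep. (Splitting a right-angle-crossing drawing into two crossing-free parts is standard; see \cite{del}.)

Let $S$ be the open strip between two consecutive rows, and let $e$ be a steep legal segment meeting $S$. Write $C(S,e)$ for the set of legal segments which cross $e$ at a right angle inside $S$. We claim that
\[|C(S,e)|\le2n.\]
Let $(\xi,\eta)$ be the primitive direction of $e$, with $|\xi|\le\eta<n$. Each member of $C(S,e)$ lies on a line on which $\xi x+\eta y$ is a fixed integer. Along $e\cap S$, this expression ranges over an open interval of length $(\xi^2+\eta^2)/\eta\le2\eta$, which gives at most $2n$ lines. Each line carries at most one legal segment meeting $S$, because $S$ contains no clue. This proves the claim.

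Call a set of legal segments \emph{thin} if it can be covered by at most $2n$ sets of the form $C(S,e)$ and at most $9n$ further legal segments. A thin set has at most $4n^2+9n$ members. Since there are at most $(nw)^2$ legal segments, all thin sets can be listed in time $2^{O(n^2)}w^{O(n)}$.

\begin{lemma}\label{thin}
For every solution, there is a sweep during which the open segments of the solution always form a thin set.
\end{lemma}

\begin{proof}
Fix a strip $S$. Describe each solution segment meeting $S$ by the pair $(a,b)$ of its $x$-coordinates on the lower and upper rows of $S$. Call it a \emph{post} if it is steep, or if no solution segment crosses it inside $S$. Every crossing involves a flat segment, so no two posts cross inside $S$. We can therefore list the posts as $P_t=(a_t,b_t)$, for $1\le t\le k$, with both coordinates nondecreasing. Add dummy posts $P_0=(-1,-1)$ and $P_{k+1}=(w,w)$, which meet no segment.

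Order the stations of these two rows in phases $t=0,\dots,k$. In phase $t$, take the remaining lower stations with $x\le a_{t+1}$, and then the remaining upper stations with $x\le b_{t+1}$.

Suppose that during phase $t$ a solution segment $f=(a,b)$ has exactly one of these two stations swept. We claim that $f$ meets $P_t$ or $P_{t+1}$ in the closure of $S$. If $f$ were strictly left of $P_t$, both stations would be swept. If it were strictly right of $P_{t+1}$, neither would be. If it were strictly between them, it would not be a post, so it would be flat and crossed inside $S$. The crossing segment would be steep and hence a post, but $f$ meets no post in $S$. This proves the claim.

A post which is crossed inside $S$ is steep. So every such $f$ either belongs to $C(S,P)$ for a steep $P\in\{P_t,P_{t+1}\}$, or contains one of the at most four points where these posts meet the two rows. There are at most eight segments of the second kind.

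The orders for neighbouring strips agree on their common row. We can thus combine them into one sweep, by inserting the stations of each new row among those of the previous row as its strip dictates. At any moment, an open non-horizontal segment has two consecutive stations of which exactly one is swept, and so it is covered above. Each row has at most one open horizontal segment. Altogether we need at most $2(n-1)$ sets $C(S,e)$ and $8(n-1)+n$ further segments.
\end{proof}

\subsection{The algorithm}

To handle connectivity we use the following result of Bodlaender, Cygan, Kratsch and Nederlof \cite{bckn}. Say that two partitions of a set $U$ \emph{connect} if their finest common coarsening has just one part. Given a family $\mathcal A$ of partitions of $U$, one can compute in time $|\mathcal A|\,2^{O(|U|)}$ a subfamily of size at most $2^{|U|}$ such that every partition which connects with some member of $\mathcal A$ also connects with some member of the subfamily.

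\begin{proof}[Proof of Theorem~\ref{main}(c)]
A \emph{configuration} consists of a swept prefix of the stations in each row, a thin set $T$ of open segments, and a counter between $0$ and $\tau$. There are $2^{O(n^2)}w^{O(n)}$ configurations. We start with nothing swept, $T$ empty and counter $0$, and aim to finish with everything swept, $T$ empty and counter $\tau$.

A move sweeps the next station $z$ of some row. It selects a set $F$ of at most two legal segments, each having $z$ as a station and no previously swept station. The members of $T\cup F$ must be pairwise compatible, and if $z$ is a clue then exactly two of them must end at $z$. The counter increases by the number of dot--circle segments in $F$. The new $T$ consists of those members of $T\cup F$ which are still open, and must be thin.

Consider the segments selected along a sequence of moves from start to finish. Each belongs to $T\cup F$ throughout its lifetime. So they are pairwise compatible by Lemma~\ref{life}, and every clue has degree two. Also $\tau$ of them join a dot to a circle. They therefore form a solution exactly when they are connected. Conversely, every solution arises from such a sequence by Lemma~\ref{thin}.

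Fix a clue $\rho$. At a configuration, let $U$ consist of $\rho$ and the ends of the members of $T$, so that $|U|=O(n^2)$. Let $X$ be the set selected on some way of reaching the configuration, and $Y$ the set selected on some way of finishing from it. A clue touched by both is unswept, so it is an end of an open member of $X$ and lies in $U$.

If some component of $X$ misses $U$, then $X\cup Y$ is disconnected, and we discard $X$. Otherwise, $X\cup Y$ is connected exactly when every component of $Y$ meets $U$ and the partitions of $U$ given by the components of $X$ and of $Y$ connect. (Untouched members of $U$ count as singletons.) So we need only one $X$ for each partition, and by the result above we need keep only $2^{|U|}$ of these.

We process the configurations in order of the number of swept stations, pruning in this way at each one. At the finish $U=\{\rho\}$, and the puzzle is solvable exactly when some $X$ survives. The total time is $2^{O(n^2)}w^{O(n)}$.
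\end{proof}

\section{Closing Remarks}

On square boards, a factor of $\log n$ remains between the exponents in Theorem~\ref{main}(b) and (c), and we do not know which is correct. Appendix A shows that a better way of drawing arbitrary wirings cannot remove this factor.

Our reduction uses a number of letters proportional to the size of the formula, and it would be interesting to know the running time for a fixed alphabet. Also, Theorem~\ref{main}(c) gives polynomial time for any fixed number of rows, but with a degree depending on that number. We leave open whether the factor $w^{O(n)}$ can be replaced by $w^{O(1)}$.

\appendix

\section{Extra graph drawing result}

In a \emph{right-angle-crossing (RAC) grid drawing}, edges are polygonal paths, vertices and bends are distinct lattice points, and segments meet only at common ends or in perpendicular crossings of their interiors. Crossings need not be lattice points. The \emph{area} is the number of lattice points in the bounding box. For arbitrary graphs of bounded degree, the best area bounds we know of are quadratic, and use a constant number of bends per edge \cite{persp,aprac,fk}. With more bends, our sorter gives the optimal area.

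\begin{theorem}
Fix $\Delta\ge3$. Every graph with $N\ge2$ vertices and maximum degree at most $\Delta$ has a RAC grid drawing of area $O(N\log N)$ with $O(\log N)$ bends per edge. For all large even $N$, some cubic graph on $N$ vertices needs area $\Omega(N\log N)$, however many bends are allowed.
\end{theorem}

\begin{proof}
Choose a power of two $L=O(\sqrt N)$ with $L\ge16$ and $L\lfloor L/\Delta\rfloor\ge N$. Give each vertex its own block of $\Delta$ addresses with equal $y$ and consecutive $x$. There are at most $\Delta N/2\le L^2/2$ edges, so each can have its own cap in tile $(-1,0)$.

Extend both ends of every cap by a plain step to tile $(0,0)$. Use Lemma~\ref{sorter}, with $r=c=\lceil\sqrt{3\ell}\,\rceil$, to carry the two ends of each edge into the blocks of its two vertices. Then take a plain step right, followed by another step right on which all paths of a block converge to its first address. Place the vertex there. The resulting set is orderly, so it is a RAC drawing by Lemma~\ref{orderly}. Both sides of the bounding box are $O(L\sqrt\ell)$, and each edge has $O(\ell)$ steps.

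For the lower bound, there is an absolute constant $C$ such that any $A$ points support at most $C^A$ crossing-free straight-line graphs \cite{acns}. (Collinear points cause no difficulty, since a small perturbation keeps every such graph crossing-free.) The steep segments of a RAC drawing form one such graph, and the flat segments form another. Up to translation there are at most $A^2$ bounding boxes of area at most $A$, so there are at most $A^2C^{2A}$ possible sets of segments. A cubic graph can be recovered from its segments by suppressing the points of degree two. Since there are $2^{\Omega(N\log N)}$ non-isomorphic cubic graphs on $N$ vertices \cite{bol}, one of them needs $A=\Omega(N\log N)$.
\end{proof}

\end{document}
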